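# Global Convergence of Random Sequential Message Passing Algorithms for Approximate Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove global convergence of a random sequential message passing algorithm for Gaussian latent variable models with log-concave likelihoods. The node updates are undamped, and only one scalar variance parameter is slowed down. The result holds at finite system size, from every initialization and for arbitrary data, so it allows any mismatch between teacher and student. For likelihoods of bounded curvature, accuracy $\varepsilon$ is reached after $O(\log(1/\varepsilon))$ updates per node, uniformly in the system size. For the noise-free perceptron student we obtain the exact boundary of the convergent phase. The proof uses an explicit Lyapunov function. We also show that de Almeida–Thouless (AT) stability does not imply global convergence when the scalar is undamped, and that random sequential updates can turn a divergent parallel algorithm into a convergent one.

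## 1 Introduction

Message passing algorithms such as expectation propagation [2, 3] and vector approximate message passing (VAMP) [4, 5] approximate posterior averages by iterating mean field equations. State evolution describes any fixed number of their iterations in a large random system. It does not by itself decide whether they converge, particularly when the model used for inference differs from the one that generated the data.

Çakmak, Lu and Opper [1] studied this question for a random sequential VAMP algorithm, in which each node is updated with probability $\eta$. Their main result, derived by the non-rigorous dynamical functional method, is a *necessary* condition for convergence: the fixed point must be AT stable, whatever the value of $\eta$. They asked whether convergence is global in the stable region, and proposed looking for a Lyapunov function. They also read the absence of $\eta$ from their criterion as an indication that sequential updates cannot repair a divergent parallel iteration. We obtain the following results.

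1. We prove *global convergence* for log-concave likelihoods of arbitrary strength, including hard constraints, once one scalar of the algorithm is damped (Theorem 1). The update probability can be anything up to an explicit constant, so the single-node regime $\eta=1/N$ is included. Rotation invariance is replaced by a deterministic condition on the diagonal of a resolvent. For the student simulated in [1] and Gaussian inputs, convergence holds exactly up to the threshold of linear separability (Corollary 1).

2. We show that, for the algorithm exactly as written in [1], the answer to their question is negative (Theorem 2). There is an AT-stable log-concave model on which it fails to converge globally for every $\eta$. There are also AT-stable teacher–student models on which it diverges with parallel updates and converges for small $\eta$. Hence neither the damping nor the restriction on $\eta$ can be dropped from Theorem 1.

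Several earlier works are closely related. Random sequential dynamics was analysed for Ising models in [6], the link between mismatched parallel VAMP and the AT line was found in [7], and state evolution with partial updates was proved for Gaussian matrices in [8]. The stabilizing effect of sequential updates was observed in [9, 10]. Rigorous convergence results include parallel VAMP for sufficiently strongly convex optimization with frozen scalars [11], and double-loop algorithms [2, 13], from which we borrow the idea of letting variances move more slowly than means. Theorem 4 of [12] asserts convergence of the parallel iteration with arbitrary frozen scalars for smooth strongly convex penalties. That statement needs a further restriction, because the linear instability in our Theorem 2(b) survives a small regularization. Results on random coordinate iterations such as [14] require a nonexpansive map, which the VAMP map need not be. Our Lyapunov function combines Hopfield's use of a zero diagonal in asynchronous dynamics [15] with sector inequalities of the kind used in [16].

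Section 2 specifies the model and Section 3 the algorithm. The convergence results are stated in Section 4 and applied to the perceptron in Section 5. Section 6 discusses what remains open. The proofs are given in the appendices.

## 2 Latent Gaussian models with log-concave likelihoods

We consider the posterior distribution

$$
p(\theta\mid y,K)\propto\mathcal N(\theta\mid0,K)\prod_{i\le N}p(y_i\mid\theta_i),\qquad p(y_i\mid\theta_i)=e^{-F_i(\theta_i)}. \tag{1}
$$

The covariance $K\ne0$ may be singular. By rescaling $\theta$ we take its operator norm to be $\|K\|=1$, and we put $q=N^{-1}\operatorname{tr}K$. For vectors in $\mathbb R^N$ we write $\langle a\rangle=N^{-1}\sum_ia_i$, $\langle a,b\rangle=N^{-1}\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$. The usual Euclidean norm is $|\cdot|$.

Throughout, each $F_i$ is convex and is finite on an interval with nonempty interior $I_i$. We call the model *feasible* if the range of $K$ meets $I_1\times\dots\times I_N$. It has *curvature at most $L$* if $F_i\in C^2(\mathbb R)$ and $0\le F_i''\le L$ for all $i$. Such a model is always feasible. Nothing is assumed about the origin of $y$, which may depend on $K$ in any way.

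The example of [1] is the perceptron, with $K=XX^\top$, labels $y_i=\pm1$ and

$$
p(y\mid\theta)=\beta+(1-2\beta)\,\Phi(y\theta/\sigma). \tag{2}
$$

Here $\Phi$ is the standard normal distribution function. A student with $\beta=0$ has curvature at most $\sigma^{-2}$. The noise-free student, given by the step function $p(y\mid\theta)=\Theta(y\theta)$, is log-concave as well. It is feasible exactly when the data are strictly linearly separable.

## 3 Random sequential VAMP with a damped scalar

For $\nu>0$ define

$$
Z_\nu(\gamma,y)=\int p(y\mid\theta)\,e^{\gamma\theta-\nu\theta^2/2}\,d\theta,\qquad m_\nu=\partial_\gamma\log Z_\nu,\qquad m_\nu'=\partial_\gamma m_\nu. \tag{3}
$$

Thus $m_\nu$ and $m_\nu'$ are the mean and variance of the *tilted law* whose density is proportional to the integrand. We apply these functions componentwise and suppress $y$. At node $i$, $m_\nu$ is a smooth increasing bijection from $\mathbb R$ onto $I_i$. The Brascamp–Lieb [18] and Cramér–Rao inequalities give

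$$
0<m_\nu'\le\frac1\nu,\qquad\text{and}\qquad m_\nu'\ge\frac1{\nu+L}\ \text{ if the curvature is at most }L. \tag{4}
$$

For $\lambda\ge0$ let

$$
S_\lambda=K(I+\lambda K)^{-1},\quad\tau(\lambda)=\frac1N\operatorname{tr}S_\lambda,\quad\nu(\lambda)=\frac1{\tau(\lambda)}-\lambda,\quad A_\lambda=\frac{S_\lambda}{\tau(\lambda)}-I. \tag{5}
$$

Fix a cap $L$ and damping factors $\omega_t\in[0,1]$. Starting from $\gamma^{(0)}\in\mathbb R^N$ and $\lambda^{(0)}\in[0,L]$, and writing $\nu^{(t)}=\nu(\lambda^{(t)})$, we iterate

$$
\begin{aligned}
\chi^{(t)}&=\langle m'_{\nu^{(t-1)}}(\gamma^{(t-1)})\rangle,\\
\lambda^{(t)}&=\min\Big\{L,\ (1-\omega_t)\lambda^{(t-1)}+\omega_t\big(1/\chi^{(t)}-\nu^{(t-1)}\big)\Big\},\\
\tilde\gamma^{(t)}&=(\lambda^{(t)}+\nu^{(t-1)})\,m_{\nu^{(t-1)}}(\gamma^{(t-1)})-\gamma^{(t-1)},\\
\phi^{(t)}&=A_{\lambda^{(t)}}\tilde\gamma^{(t)},\\
\gamma^{(t)}&=\gamma^{(t-1)}+P^{(t)}\big(\phi^{(t)}-\gamma^{(t-1)}\big).
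\end{aligned}\tag{6}
$$

The matrices $P^{(t)}$ are diagonal with independent Bernoulli$(\eta)$ entries, where $\eta>0$. For $\omega_t\equiv1$ and $L=\infty$, (6) is exactly the algorithm of [1], which we call the *original algorithm*. In every case a selected node receives its full, undamped update.

A step with $\omega_t=0$ is called *frozen*. It leaves $\lambda$ unchanged and uses $\phi=\mathcal T_\lambda(\gamma)$, where

$$
\mathcal T_\lambda(\gamma)=A_\lambda f_\lambda(\gamma),\qquad f_\lambda(\gamma)=\frac{m_{\nu(\lambda)}(\gamma)}{\tau(\lambda)}-\gamma. \tag{7}
$$

For finite $L$, fix a number $B\ge(1+L)/q$. Since $K/(1+\lambda)\preceq S_\lambda\preceq I/(1+\lambda)$, we have for $\lambda\in[0,L]$

$$
\frac1B\le\tau\le\frac1{1+\lambda},\qquad1\le\nu\le B,\qquad\|A_\lambda\|\le B. \tag{8}
$$

We analyse two choices of damping.

* **Constant damping:** $\omega_t=\omega>0$ for all $t$.
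* **Triggered damping:** $\omega_t=1/B$ if $\|\mathcal T_{\lambda^{(t-1)}}(\gamma^{(t-1)})-\gamma^{(t-1)}\|\le2^{-n}$, where $n$ is the number of earlier non-frozen steps. Otherwise $\omega_t=0$.

## 4 The convergence analysis

### 4.1 The fixed point and the AT criterion

A *fixed point* is a pair $(\gamma^\star,\lambda^\star)\in\mathbb R^N\times[0,\infty)$ that is left unchanged by the original algorithm. With $\nu^\star=\nu(\lambda^\star)$, this means

$$
\mathcal T_{\lambda^\star}(\gamma^\star)=\gamma^\star,\qquad\chi^\star:=\langle m'_{\nu^\star}(\gamma^\star)\rangle=\tau(\lambda^\star). \tag{9}
$$

The finite-$N$ version of the R-transform in [1] is defined by $\mathrm R(-\tau(\lambda))=\nu(\lambda)$. The AT index and the convergence factor predicted in [1] are

$$
\rho_{\rm AT}=\langle m'_{\nu^\star}(\gamma^\star)^2\rangle\,\mathrm R'(-\chi^\star),\qquad\mu_\gamma=1-\eta\,\frac{1-\rho_{\rm AT}}{1-(\chi^\star)^2\mathrm R'(-\chi^\star)}. \tag{10}
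$$

AT stability means $\rho_{\rm AT}<1$. The following auxiliary result identifies the limit in our theorem.

**Proposition 1.** *If the model is infeasible, there is no fixed point, and almost surely (6) does not converge, for any $\eta$, $L$ and $\omega_t$. If it is feasible, there is exactly one fixed point, and $\rho_{\rm AT}\le1-1/\nu^\star$. If the curvature is at most $L$, then $\lambda^\star\le L$.*

For log-concave likelihoods the AT-stable region is therefore the set of feasible models. An explicit bound on $\lambda^\star$ that needs no curvature assumption is given in (A.8).

### 4.2 The Lyapunov function and global convergence

We impose the conditions

$$
\max_{i\le N}\ \sup_{0\le\lambda\le L}|(A_\lambda)_{ii}|\le\frac1{8B},\qquad\eta\le\frac1{8B^2}. \tag{11}
$$

The diagonal of $A_\lambda$ vanishes if $K$ is circulant or has Hadamard eigenvectors. If $K=ODO^\top$ with $O$ Haar distributed and $D$ fixed, Appendix E shows that

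$$
\Pr(\text{the first condition in (11) fails})\le2N^2e^{-N/(64B^4)}. \tag{12}
$$

In the next theorem $K$ and $y$ are fixed, and the only randomness is the selection of nodes.

**Theorem 1.** *Let the model be feasible, let $L\ge\lambda^\star$, and assume (11). Let $\gamma^{(0)}\in\mathbb R^N$ and $\lambda^{(0)}\in[0,L]$ be arbitrary.*

*(a) With triggered damping, $(\gamma^{(t)},\lambda^{(t)})\to(\gamma^\star,\lambda^\star)$ almost surely.*

*(b) Suppose that the curvature is at most $L$ and that $N^{-1}\sum_iF_i'(0)^2\le M^2$. There are $c_0,C>0$, depending only on $B$ and $M$, such that every constant damping $\omega\le c_0\eta$ gives*

$$
\mathbb E\Big[\|\gamma^{(t)}-\gamma^\star\|^2+|\lambda^{(t)}-\lambda^\star|^2\Big]\le Ce^{-\omega t/B^2}\Big(\|\gamma^{(0)}-\gamma^\star\|^2+|\lambda^{(0)}-\lambda^\star|^2\Big) \tag{13}
$$

*for all $t$. The convergence is also almost sure, and the cap is never active.*

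With $\omega=c_0\eta$, the exponent in (13) is proportional to $\eta t$, the mean number of updates per node. Reducing the error by a factor $\varepsilon$ thus takes $O(N\log(1/\varepsilon))$ node updates in total, for $\eta=1/N$ as well as for constant $\eta$.

The main ingredient is a Lyapunov function for frozen steps. Appendix A shows that $\mathcal T_\lambda$ has a unique fixed point $\bar\gamma_\lambda$. Put

$$
V(\gamma,\lambda)=\tfrac12\langle x,Wx\rangle,\qquad x=f_\lambda(\gamma)-f_\lambda(\bar\gamma_\lambda),\qquad W=I+(\nu-\lambda-1)S_\lambda. \tag{14}
$$

**Lemma 1.** *Assume feasibility and (11), and let $\lambda\in[0,L]$. Then $B^{-1}I\preceq W\preceq BI$. A frozen step from $\gamma$ to $\gamma^\circ$ satisfies*

$$
\mathbb E\,V(\gamma^\circ,\lambda)\le V(\gamma,\lambda)-\frac\eta4\big(\|a\|^2+\|b\|^2\big), \tag{15}
$$

*where $a=S_\lambda x$ and $b=m_\nu(\mathcal T_\lambda(\gamma))-m_\nu(\bar\gamma_\lambda)$.*

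The vectors $a$ and $b$ are the errors of the two estimates of the mean that VAMP computes. Since the node updates are undamped, the second-order change of $V$ is as large as the first-order change, even as $\eta\to0$. For small $\eta$, however, it involves essentially only the diagonal of $W$. When this diagonal is constant, the indefinite term $\langle a,b\rangle$ cancels exactly between the two orders.

**Remark.** The results extend to nonconvex $F_i$ if $F_i+\kappa\theta^2/2$ is convex for some $\kappa$ with $0<\kappa\|K\|<1$. Indeed, (6) is invariant under the substitution $F_i\to F_i+\kappa\theta^2/2$, $K\to K(I-\kappa K)^{-1}$, $(\lambda,L,\nu)\to(\lambda+\kappa,L+\kappa,\nu-\kappa)$. One applies Theorem 1 to the transformed and rescaled model. This covers students (2) with flip noise when $\sigma$ is large enough.

### 4.3 AT stability is not sufficient for the original algorithm

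Both of the following examples use the second matrix ensemble of [1], in which $K$ is a Haar distributed projection of rank $qN$.

**Theorem 2.** *(a) Let $q=1/20$. There is an $\ell>0$ such that the model with $e^{-F_i(\theta)}=\mathbf 1\{|\theta|\le\ell\}$ is AT stable and has the following property. For every $\eta\in(0,1]$ and all but countably many $\lambda^{(0)}\ge0$, the original algorithm started at $\gamma^{(0)}=0$ does not converge.*

*(b) For every $\eta_1\in(0,1]$ there are constants $q,\eta_0>0$, a teacher and a student of bounded curvature with the following properties as $N\to\infty$. In probability, $\rho_{\rm AT}\to1-3q/4$ and $\mu_\gamma\to1-3\eta/4$. With probability tending to one, the original algorithm started at $\lambda^{(0)}=\lambda^\star$ behaves as follows.*

* *For every $\eta\ge\eta_1$ and every $\gamma^{(0)}$ outside an affine hyperplane, $\|\mathbb E\gamma^{(t)}\|$ grows exponentially. In particular, the parallel iteration diverges.*
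* *For every $\eta\le\eta_0$ and every $\gamma^{(0)}$, it converges to the fixed point almost surely and exponentially in mean square.*

## 5 Results for the perceptron model

Theorem 1(b) applies to the probit student with $L=\sigma^{-2}$ and $M=\sigma^{-1}$, for any labels. We now turn to the noise-free student used in the simulations of [1].

Let $K=XX^\top$ with $\|X\|=1$. Suppose that the data have margin $\delta>0$, meaning that $y_i(Xw)_i\ge\delta$ for all $i$ and some $w$ with $|w|^2\le N$. Appendix E shows that

$$
\lambda^\star\le2(e/\delta)^{4/q}. \tag{16}
$$

Hence $L$ and $B$ can be chosen in terms of $\delta$ and $q$ alone.

For Gaussian inputs, let $x_1,\dots,x_N$ be independent $\mathcal N(0,I_P)$ vectors with $N/P\to\alpha\in(0,\infty)$. Let $X$ be the matrix with these rows, divided by its operator norm. The labels are drawn from a teacher (2) with $\sigma>0$ and $0\le\beta\le1/2$, applied to $x_i^\top w^0$ for a unit vector $w^0$. Let $G,Z$ be independent standard normal variables, let $Y$ be the teacher's label for the field $G$, and define

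$$
\frac1{\alpha_c}=\min_{c\ge0}\ \mathbb E\big[(Z-cYG)_+^2\big]. \tag{17}
$$

We use the following result of Montanari, Ruan, Sohn and Yan [20, Theorem 1 and Corollary 2.1], which extends [21]. For $\alpha<\alpha_c$, the margin $\max_{|w|=1}\min_iy_ix_i^\top w$ converges to a positive constant. For $\alpha>\alpha_c$, with probability tending to one the data are not linearly separable.

**Corollary 1.** *Consider the noise-free student on these data.*

* *If $\alpha<\alpha_c$, there are $L$ and $B$, independent of $N$, such that the following holds with probability tending to one. For every $\eta\le1/(8B^2)$ and every initialization, (6) with triggered damping converges almost surely to the fixed point.*
* *If $\alpha>\alpha_c$, then with probability tending to one there is no fixed point, and no choice of $\eta$, $L$ or damping makes (6) converge.*

For random labels, (17) gives Cover's capacity $\alpha_c=2$. For this student every fixed point is AT stable, and convergence is lost because the fixed point ceases to exist.

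## 6 Summary and discussion

For log-concave likelihoods we have complemented the necessary condition of [1] by a rigorous global convergence theorem. Under (11), with a sufficiently large cap and a damped scalar, random sequential VAMP converges whenever a fixed point exists. Theorem 2 shows that the AT criterion misses two instabilities. One lies in the scalar recursion and is removed by damping. The other is caused by the dependence of the data on the teacher, and is removed by sequential updates.

Three questions remain open. First, we have not treated AT-stable models whose likelihoods are too far from log-concave for the remark in Section 4.2. Second, for hard constraints we prove convergence but no rate that is uniform in $N$. Third, the exponent in (13) has the same order in $\eta$ as the prediction (10), but we have not identified its sharp constant.

## Appendix A: The fixed point analysis

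### A.1 A variance inequality

Consider a tilted law (3) with mean $m$ and variance $v$, and put $\xi=\theta-m$. We claim that for every real $k$,

$$
\operatorname{Var}(\xi^2+k\xi)\le\frac{2v+k^2}\nu. \tag{A.1}
$$

We follow the $L^2$ argument of [17]. Write the density as $e^{-U}$, and suppose first that $U$ is smooth with $U''$ bounded. Note that $U''\ge\nu$. Let $g=\xi^2+k\xi-v$ and $w(\theta)=e^{U(\theta)}\int_\theta^\infty ge^{-U}$, so that $g=U'w-w'$. Convexity of $U$ and $\mathbb Eg=0$ imply that $w,w',w''$ grow at most polynomially. Integration by parts gives

$$
\mathbb Eg^2=\mathbb E[g'w]=\mathbb E[w'^2+U''w^2].
$$

The Poincaré inequality $\mathbb Ew'^2\ge\nu\operatorname{Var}w$ holds because $U''\ge\nu$ [18]. Therefore

$$
\begin{aligned}
\mathbb Eg^2&=2\mathbb E[g'w]-\mathbb E[w'^2+U''w^2]\\
&\le4\sqrt{v\operatorname{Var}w}-2\nu\operatorname{Var}w+2k\,\mathbb Ew-\nu(\mathbb Ew)^2\le\frac{2v+k^2}\nu.
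\end{aligned}
$$

For general $F_i$, approximate it by mollified Moreau envelopes. All moments converge by dominated convergence, which proves (A.1).

Taking $k=0$ and using Cauchy–Schwarz, we also obtain

$$
|m_\nu''|=|\mathbb E\xi^3|\le\sqrt2\qquad\text{for }\nu\ge1. \tag{A.2}
$$

### A.2 The frozen fixed point

Write $m=m_\nu(\gamma)$ and $u=\gamma-\nu m$. For $\nu=\nu(\lambda)$ we have $f_\lambda(\gamma)=\lambda m-u$ and $\tau(\mathcal T_\lambda(\gamma)-\gamma)=S_\lambda f_\lambda(\gamma)-m$. Hence

$$
m+Ku=-\tau(I+\lambda K)\big(\mathcal T_\lambda(\gamma)-\gamma\big). \tag{A.3}
$$

So $\mathcal T_\lambda(\gamma)=\gamma$ is equivalent to $m=-Ku$, and this equation implies feasibility. Almost surely every node is updated infinitely often, so any limit $(\gamma,\lambda)$ of (6) satisfies $\mathcal T_\lambda(\gamma)=\gamma$. This proves the first assertion of Proposition 1.

Assume feasibility from now on. We use the free energy in terms of the means, as in [2]. For $m\in I_i$ define

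$$
\begin{aligned}
G_i(m,\nu)&=\sup_\gamma\big[\gamma m-\log Z_\nu(\gamma,y_i)\big]-\frac\nu2m^2+\frac12\log\frac{2\pi}\nu\\
&=\min_{Q:\ \mathbb E_Q\theta=m}\Big\{\mathbb E_QF_i+\mathrm{KL}\big(Q\,\|\,\mathcal N(m,1/\nu)\big)\Big\}.
\end{aligned}\tag{A.4}
$$

The second line is the Gibbs variational principle. At $m=m_\nu(\gamma)$,

$$
\partial_mG_i=u,\qquad\partial_m^2G_i=1/m_\nu'-\nu\ge0,\qquad\partial_\nu G_i=\tfrac12(m_\nu'-1/\nu).
$$

Letting $\gamma\to\pm\infty$ in the first line of (A.4) shows that $G_i\to\infty$ at any finite endpoint of $I_i$. Set $G_i=\infty$ outside $I_i$, factor $K=XX^\top$, and let

$$
\mathcal E(\nu)=\frac1N\min_w\Big\{\frac12|w|^2+\sum_iG_i\big((Xw)_i,\nu\big)\Big\}.
$$

The objective is strongly convex and lower semicontinuous, and its domain is open and nonempty. Its unique minimizer is characterized by $w=-X^\top u$ with $m=Xw$. Consequently $m=-Ku$ has a unique solution $\bar\gamma$ for each $\nu>0$. By the implicit function theorem it is smooth in $\nu$. We write $\bar m$, $\bar u$, $v=m_\nu'(\bar\gamma)$ and $\bar\chi=\langle v\rangle$ for the associated quantities, and $\bar\gamma_\lambda$ for $\bar\gamma$ at $\nu=\nu(\lambda)$.

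Let a dot denote $d/d\log\nu$ along this curve, and omit the bars on dotted quantities. At one node, the derivative of the logarithm of the tilted density is

$$
h=(\dot u+\nu\dot m)\xi-\frac\nu2(\xi^2-v).
$$

We have $\dot m=\mathbb E[\xi h]$ and $\dot v=\mathbb E[\xi^2h]$, and therefore $\mathbb Eh^2=(\dot u+\nu\dot m)\dot m-\nu\dot v/2$.

By Cauchy–Schwarz, $\mathbb Eh^2\ge\dot m^2/v\ge\nu\dot m^2$, which gives $\nu\dot v/2\le\dot u\dot m$. By (A.1) with $k=-2\dot m$, we have $\mathbb E(h-\dot u\xi)^2\le\nu v/2+\nu\dot m^2$, which rearranges to $v\dot u^2-\dot u\dot m\le\nu(v+\dot v)/2$. We average both inequalities over the nodes and use $\dot m=-K\dot u$ and $\nu\bar\chi\le1$. The result is

$$
-1\le\frac{d\log\bar\chi}{d\log\nu}\le0,\qquad\langle v\dot u^2\rangle+\langle\dot u,K\dot u\rangle\le\frac12. \tag{A.5}
$$

### A.3 The scalar equation

Fixed points correspond to zeros of $g(\lambda)=\log\tau(\lambda)-\log\bar\chi(\nu(\lambda))$. Let $\tau_2=N^{-1}\operatorname{tr}S_\lambda^2=-\tau'$. Since $\tau^2\le\tau_2\le\tau/(1+\lambda)$,

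$$
0\le\nu'=\frac{\tau_2}\tau\Big(\frac1\tau-\frac\tau{\tau_2}\Big)\le\frac{\tau_2}\tau(\nu-1). \tag{A.6}
$$

Combining this with (A.5) gives

$$
-1\le-\frac{\tau_2}\tau\le g'\le-\frac{\tau_2}{\tau\nu}\le-\tau^2. \tag{A.7}
$$

So $g$ has at most one zero. Moreover $g(0)\ge0$ by (4). If the curvature is at most $L$, (4) also gives $g(L)\le0$, so that $\lambda^\star\le L$.

For existence in general, let

$$
\mathcal E_\infty=\frac1N\inf_w\Big\{\frac12|w|^2+\sum_iF_i((Xw)_i)\Big\}>-\infty,\qquad H=2\big(\mathcal E(1)-\mathcal E_\infty\big).
$$

Jensen's inequality in (A.4) gives $\mathcal E(\nu)\ge\mathcal E_\infty$. The envelope theorem gives $2\dot{\mathcal E}=\nu\bar\chi-1$, which is nondecreasing by (A.5). Integrating, we get $(1-\nu\bar\chi(\nu))\log\nu\le H$ for $\nu>1$. Put $\nu_1=e^{2H/q}$. As $\bar\chi$ is continuous and nonincreasing,

$$
\bar\chi(\nu)\ge\frac{1-q/2}{\max(\nu,\nu_1)}.
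$$

At $\lambda=2\nu_1$ we have $\nu\tau=1-\lambda\tau\le1-q/2$ and $\nu_1\tau\le1/2\le1-q/2$. Thus $g(2\nu_1)\le0$. A fixed point exists, and

$$
\lambda^\star\le2e^{2H/q}. \tag{A.8}
$$

By (A.6), $\mathrm R'(-\tau)=\nu'/\tau_2\le(\nu-1)/\tau$. By (4), $\langle m'_{\nu^\star}(\gamma^\star)^2\rangle\le\chi^\star/\nu^\star$. These give $\rho_{\rm AT}\le1-1/\nu^\star$ and complete the proof of Proposition 1. ∎

We record one more consequence. If $L\ge\lambda^\star$, then $\bar\chi(\nu(\lambda))\ge\bar\chi(\nu(L))\ge\tau(L)$ on $[0,L]$. So both $1/\bar\chi$ and $1/\tau$ lie in $[1,B]$, and their logarithms differ by $g$. The mean value theorem and (A.7) give

$$
\frac1{\bar\chi(\nu(\lambda))}-\frac1{\tau(\lambda)}=-k(\lambda)(\lambda-\lambda^\star),\qquad B^{-2}\le k(\lambda)\le B. \tag{A.9}
$$

## Appendix B: Derivation of (15)

We drop the index $\lambda$ and put $c=\nu-\lambda-1$, so that $|c|\le B$. The eigenvalues of $W=I+cS$ lie between $1$ and $\nu/(1+\lambda)$, hence in $[1/B,B]$.

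Let $\psi=\mathcal T(\gamma)-\bar\gamma=Ax=a/\tau-x$. When node $i$ is selected, $x_i$ is replaced by

$$
b_i/\tau-\psi_i=x_i+e_i/\tau,\qquad e:=b-a.
$$

The new value of $x$ is therefore $x+Pe/\tau$. We have $W=(1+c\tau)I+c\tau A$ and $\mathbb E[PWP]=\eta^2W+\eta(1-\eta)\operatorname{diag}W$. Since $1/\tau+c=2\nu-1$,

$$
\frac\tau\eta\big(\mathbb EV(\gamma^\circ)-V(\gamma)\big)=\langle e,Wx\rangle+\Big(\nu-\frac12\Big)\|e\|^2+\frac c2\big\langle e,[\eta A+(1-\eta)\operatorname{diag}A]e\big\rangle. \tag{B.1}
$$

Using $Wx=x+ca$ and $\langle b,x\rangle=\langle a,b\rangle/\tau-\langle b,\psi\rangle$, we find

$$
\langle e,Wx\rangle=(2\nu-1)\langle a,b\rangle-\langle b,\psi\rangle-\langle a,x\rangle-c\|a\|^2.
$$

The term in $\langle a,b\rangle$ cancels against the one in $(\nu-\frac12)\|b-a\|^2$. The first two terms of (B.1) thus sum to

$$
\Big[\Big(\nu-\frac12\Big)\|b\|^2-\langle b,\psi\rangle\Big]+\Big[\Big(\lambda+\frac12\Big)\|a\|^2-\langle a,x\rangle\Big]. \tag{B.2}
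$$

By (4), $\langle b,\psi\rangle\ge\nu\|b\|^2$. Since $S\succeq(1+\lambda)S^2$, we also have $\langle a,x\rangle\ge(1+\lambda)\|a\|^2$. So (B.2) is at most $-\frac12(\|a\|^2+\|b\|^2)$.

By (8) and (11), the last term of (B.1) is at most

$$
\frac B2\Big(\frac1{8B}+\frac1{8B}\Big)\|e\|^2\le\frac14\big(\|a\|^2+\|b\|^2\big).
$$

As $\tau\le1$, (15) follows. ∎

## Appendix C: Proof of Theorem 1

We keep the notation of Appendix B and put $z=\gamma-\bar\gamma_\lambda$ and $d=|\lambda-\lambda^\star|$. Before the cap is applied, the scalar update reads $\lambda^+=\lambda+\omega_t(1/\chi-1/\tau)$, where $\chi=\langle m_\nu'(\gamma)\rangle$. The cap cannot increase the distance to $\lambda^\star$. For $\omega_t\le1/B$, (A.9) therefore gives

$$
d^+\le(1-\omega_t/B^2)\,d+\omega_t\,|1/\chi-1/\bar\chi|. \tag{C.1}
$$

### C.1 Triggered damping

In this subsection the constants $C$ may depend on $N$, $B$ and the model, but not on the selection of nodes.

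*Every frozen period ends.* Suppose that frozen steps are performed forever. Summing (15) gives $\sum_t\mathbb E\|b^{(t)}\|^2<\infty$, so $b^{(t)}\to0$ almost surely. Since $m_\nu$ has a continuous inverse on each $I_i$, we get $\phi^{(t)}\to\bar\gamma_\lambda$. Every node is updated infinitely often, so $\gamma^{(t)}\to\bar\gamma_\lambda$ too. The residual $r=\mathcal T_\lambda(\gamma)-\gamma$ then falls below any tolerance. Hence almost surely there are infinitely many non-frozen steps.

*A small residual implies a small error.* Let $\Delta m=m_\nu(\gamma)-\bar m$ and $\Delta u=z-\nu\Delta m$. By (4), $\Delta m_i$ and $\Delta u_i$ both lie between $0$ and $z_i$. Put $\zeta=\Delta m+K\Delta u$. Then $\|\zeta\|\le2\|z\|$, and (A.3) gives $\|\zeta\|\le\|r\|$. It follows that

$$
\langle\Delta m,\Delta u\rangle+\langle\Delta u,K\Delta u\rangle=\langle\zeta,\Delta u\rangle\le\|r\|\|z\|,
$$

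where both terms on the left are nonnegative. Since $K^2\preceq K$, we obtain $\|\Delta m\|^2\le2\|\zeta\|^2+2\|K\Delta u\|^2\le6\|r\|\|z\|$. Therefore

$$
\langle\Delta m,z\rangle=\langle\Delta m,\Delta u\rangle+\nu\|\Delta m\|^2\le7B\|r\|\|z\|.
$$

On the compact set $\mathcal K=\{(\gamma,\lambda):\lambda\in[0,L],\ \|z\|\le1\}$, all components of $m_\nu'$ are at least some $v_0>0$. Monotonicity of $m_\nu$ then gives $\langle\Delta m,z\rangle\ge v_0\|z\|\min(\|z\|,1)$ for every $z$. Hence

$$
\min(\|z\|,1)\le7B\|r\|/v_0. \tag{C.2}
$$

*Convergence.* Let $(\gamma_n,\lambda_n)$ be the state at which the tolerance $2^{-n}$ is met. By (C.2), for all $n$ beyond a deterministic index this state lies in $\mathcal K$ and has $\|z_n\|\le C2^{-n}$. The maps in (6) are Lipschitz on $\mathcal K$, so (C.1) gives

$$
d_{n+1}\le(1-B^{-3})d_n+C2^{-n}.
$$

Since $d_n\le L$ always, we get $d_n\le C\rho^n$ for a deterministic $\rho\in(1/2,1)$.

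The non-frozen step moves $\gamma$ by at most $2^{-n}+C|\lambda_{n+1}-\lambda_n|$, and $\bar\gamma_\lambda$ is Lipschitz on $[0,L]$. The following frozen period thus starts with $\|z\|\le C\rho^n$ and $V\le C\rho^{2n}$. During that period $V$ is a nonnegative supermartingale, so the probability that it ever exceeds $\rho^n$ is at most $C\rho^n$.

By the Borel–Cantelli lemma, almost surely $\|\psi\|=\|Ax\|\le C\rho^{n/2}$ throughout the period, for all large $n$. Within a period, each component of $z$ equals either its initial value or a component of an earlier $\psi$. Hence $z\to0$. Together with $\lambda_n\to\lambda^\star$, this proves (a). ∎

### C.2 Constant damping

Now $C$ depends only on $B$ and $M$. By (4), $1/\chi-\nu\in[0,L]$, so the cap is inactive. Also $m_\nu'\ge1/(2B)$.

*Contraction of a frozen step.* We have $\|\psi\|\le2B\|b\|$. From $x=a/\tau-\psi$ we get $\|x\|^2\le5B^2(\|a\|^2+\|b\|^2)$, and so $V\le\frac52B^3(\|a\|^2+\|b\|^2)$. A frozen step also gives $\mathbb E\|z^\circ\|^2=(1-\eta)\|z\|^2+\eta\|\psi\|^2$. Define

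$$
Y(\gamma,\lambda)=\Big(V+\frac{\|z\|^2}{32B^2}\Big)^{1/2}.
$$

Lemma 1 yields

$$
\mathbb E\,Y(\gamma^\circ,\lambda)^2\le Y^2-\frac\eta8\big(\|a\|^2+\|b\|^2\big)-\frac{\eta\|z\|^2}{32B^2}\le\Big(1-\frac\eta{20B^3}\Big)Y^2. \tag{C.3}
$$

*Bounds on the frozen fixed point.* Integration by parts under the tilted law gives $\bar u_i=\mathbb EF_i'(\theta)$. Since its variance is at most one, $|\bar u_i-F_i'(\bar m_i)|\le L$. Monotonicity of $F_i'$ now gives

$$
\|\bar m\|^2\le\langle\bar u,K\bar u\rangle=-\langle\bar m,\bar u\rangle\le(M+L)\|\bar m\|.
$$

Thus $\|\bar m\|$, $\|\bar u\|$ and $\|\bar\gamma\|$ are at most $C$. By (A.5), $\|\dot u\|^2\le B$ and $\|\dot m\|^2\le1/2$. Since $\dot\gamma=\dot u+\nu\dot m+\nu\bar m$, (A.6) gives $\|d\bar\gamma_\lambda/d\lambda\|\le C$.

*Regularity of $Y$.* The function $Y$ is the norm of the pair $(W^{1/2}x/\sqrt2,\ z/(\sqrt{32}B))$. The map $f_\lambda$ is $B$-Lipschitz. So $Y$ is $C$-Lipschitz in $\gamma$, and $\|z\|/C\le Y\le C\|z\|$.

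We have $\partial_\nu m_\nu=-m_\nu''/2-m_\nu m_\nu'$ and $\|m_\nu(\gamma)\|\le\|\bar m\|+\|z\|$. With (A.2), this shows that $\|\partial_\lambda x\|\le C(1+\|z\|)$ at fixed $\gamma$. The $\lambda$-derivatives of $W^{1/2}$, $A_\lambda$ and $z$ are bounded by $C$. Integrating in $\lambda$, we get

$$
|Y(\gamma,\lambda')-Y(\gamma,\lambda)|\le C|\lambda'-\lambda|\,\big(1+Y(\gamma,\lambda)\big). \tag{C.4}
$$

*One step of (6).* By (A.2), $|1/\chi-1/\bar\chi|\le CY$. With (A.9), this gives $|\lambda^+-\lambda|\le C\omega(d+Y)$. We also have $|\lambda^+-\lambda|\le\omega L$. Together these imply

$$
|\lambda^+-\lambda|(1+Y)\le C\omega(d+Y). \tag{C.5}
$$

Compare the actual update $\gamma^+$ with the frozen update $\gamma^\circ$ that selects the same nodes. Their proposals are $A_{\lambda^+}((\lambda^++\nu)m-\gamma)$ and $A_\lambda((\lambda+\nu)m-\gamma)$, with the same $m=m_\nu(\gamma)$. Hence $\|\gamma^+-\gamma^\circ\|\le C|\lambda^+-\lambda|(1+Y)$. Moreover $Y(\gamma^\circ,\lambda)\le CY$ for every selection. By (C.4) and (C.5),

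$$
Y(\gamma^+,\lambda^+)\le Y(\gamma^\circ,\lambda)+C\omega(d+Y).
$$

Let $\hat Y_t$ and $\hat d_t$ be the root mean squares of $Y$ and $d$ at time $t$. Minkowski's inequality, (C.3) and (C.1) give, for a constant $C_1=C_1(B,M)$,

$$
\begin{aligned}
\hat Y_{t+1}&\le\Big(1-\frac\eta{40B^3}+C_1\omega\Big)\hat Y_t+C_1\omega\,\hat d_t,\\
\hat d_{t+1}&\le\Big(1-\frac\omega{B^2}\Big)\hat d_t+C_1\omega\,\hat Y_t.
\end{aligned}
$$

Choose $c_0=[40B^3(1+C_1+2C_1^2B^2)]^{-1}$. For $\omega\le c_0\eta$, the quantity $\hat Y_t+2C_1B^2\hat d_t$ contracts by the factor $1-\omega/(2B^2)$ at every step. Since $\|\bar\gamma_\lambda-\gamma^\star\|\le Cd$, the quantities $Y+d$ and $\|\gamma-\gamma^\star\|+d$ agree up to a factor $C$. This proves (13). Its right-hand side is summable in $t$, which gives almost sure convergence. ∎

## Appendix D: Proof of Theorem 2

For a projection $K$ of rank $qN$ we have

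$$
\tau=\frac q{1+\lambda},\qquad\nu=\frac{1+(1-q)\lambda}q,\qquad A=\frac Kq-I,\qquad\tau^2\,\mathrm R'(-\tau)=1-q.
$$

### D.1 Instability of the scalar recursion

The model is feasible, so it is AT stable by Proposition 1. The likelihood is even, so $\gamma^{(t)}=0$ for all $t$, whichever nodes are selected.

Let $\varphi=\Phi'$. A standard normal variable conditioned to lie in $[-s,s]$ has variance $v(s)=1-2s\varphi(s)/(2\Phi(s)-1)$. Put $\epsilon(s)=1/v(s)-1$. For $q=1/20$, the original algorithm reduces to

$$
\nu^+=\Gamma(\nu):=20+19\,\nu\,\epsilon(\ell\sqrt\nu).
$$

We have $\epsilon(3)>6\varphi(3)>1/38$, and $\epsilon(s)\to0$ as $s\to\infty$. Choose $s>3$ with $\epsilon(s)=1/38$ and set $\ell=s/\sqrt{40}$. Then $\Gamma(40)=40$, and by Proposition 1 this is the only fixed point in $[20,\infty)$. Differentiation gives $s\epsilon'/\epsilon=1-s^2/v$, so that

$$
\Gamma'(40)=\frac34-\frac{s^2}{4v(s)}<-\frac32.
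$$

An orbit can converge to this repelling point only by hitting it exactly. As $\Gamma$ is analytic and nonconstant, only countably many initial values do so. ∎

### D.2 Instability caused by the teacher

Dependence between the data and $K$ can create an outlying eigenvalue of the linearized iteration, an effect exploited for spectral estimation in [22]. We construct a large negative eigenvalue of this kind.

Let $q\le1/2$ be rational. Define $s$ by $\Pr(|Z|>s)=q$, where $Z$ is standard normal. The teacher draws $\theta\sim\mathcal N(0,K)$ and reveals $y_i=\theta_i$ if $|\theta_i|>s\sqrt q$. Otherwise it reports a missing value. The student assumes that values are missing at random. Up to constants, it uses $F_i(\theta)=L(y_i-\theta)^2/2$ at revealed nodes and $F_i=0$ elsewhere, with $L=2/(q(1-q))$.

The vector $\theta$ is rotation invariant and $\|\theta\|^2\to q$, so it is a standard Gaussian vector times a scalar that tends to $\sqrt q$. Hence, in probability, the fraction of revealed nodes tends to $q$, and their share of $\|\theta\|^2$ tends to

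$$
w=\mathbb E[Z^2;\,|Z|>s]\ge s^2q.
$$

The variances $m_\nu'$ equal $1/(\nu+L)$ or $1/\nu$ and do not depend on $\gamma$. At $\lambda=1/(1-q)$ we have $\nu=2/q$ and $\nu+L=2/\tau$, and substitution shows that $g(\lambda)\to0$. By (A.7), $\lambda^\star\to1/(1-q)$. The diagonal matrix $\Lambda=\operatorname{diag}(m'_{\nu^\star}/\chi^\star-1)$ therefore has entries tending to $-1/2$ at revealed nodes and to $q/(2(1-q))$ elsewhere. Thus

$$
\rho_{\rm AT}=(1-q)\big(1+N^{-1}\operatorname{tr}\Lambda^2\big)\to1-\frac{3q}4,\qquad\mu_\gamma\to1-\frac{3\eta}4.
$$

When $\lambda^{(0)}=\lambda^\star$ the scalars stay constant, so the trajectory does not depend on the damping. Theorem 1(b) and (12) prove convergence for $\eta\le\eta_0=q^2/(8(1+L)^2)$.

For any $\eta$ the iteration is affine, and

$$
\mathbb E\gamma^{(t)}-\gamma^\star=\big((1-\eta)I+\eta A\Lambda\big)^t(\gamma^{(0)}-\gamma^\star). \tag{D.1}
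$$

Put $\mu_0=2/\eta_1$. For $\mu\ge\mu_0$, consider the symmetric operator

$$
Q(\mu)=\frac\mu{1-q}K(\mu I-\Lambda)^{-1}K
$$

on the range of $K$. As $\mu\to\infty$, all its eigenvalues tend to $1/(1-q)>1$. The vector $\theta$ lies in this range, and its Rayleigh quotient for $Q(\mu_0)$ converges to

$$
\frac1{1-q}\left[\frac{w\mu_0}{\mu_0+1/2}+\frac{(1-w)\mu_0}{\mu_0-q/(2(1-q))}\right]=1-\frac w{2\mu_0+1}+O(q).
$$

Since $w/q\ge s^2\to\infty$ as $q\to0$, we can fix $q$ so that this limit is below one. By continuity of the smallest eigenvalue, with probability tending to one there are $\mu>\mu_0$ and $\zeta\ne0$ with $Q(\mu)\zeta=\zeta$.

Let $\xi=(\mu I-\Lambda)^{-1}\zeta$. Since $A^{-1}=K/(1-q)-I$, the eigenvalue equation becomes $\Lambda\xi=-\mu A^{-1}\xi$. So $-\mu$ is an eigenvalue of $A\Lambda$. For $\eta\ge\eta_1$, the matrix in (D.1) then has the eigenvalue $1-\eta-\eta\mu<-1$. The left-hand side of (D.1) grows exponentially unless $\gamma^{(0)}-\gamma^\star$ is orthogonal to a corresponding left eigenvector of $A\Lambda$. ∎

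## Appendix E: Derivation of (12), (16) and Corollary 1

*Proof of (12).* Order the eigenvalues of $K$ decreasingly. Those of $S_\lambda$ are then nonincreasing and lie in $[0,1]$. Summation by parts gives, simultaneously for all $\lambda\ge0$,

$$
|(S_\lambda)_{ii}-\tau(\lambda)|\le\max_{n<N}\Big|\sum_{k\le n}O_{ik}^2-\frac nN\Big|.
$$

Each partial sum has the Beta$(n/2,(N-n)/2)$ law. A Beta$(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ [19]. A deviation larger than $1/(8B^2)$ therefore has probability at most $2e^{-N/(64B^4)}$. A union bound over $i$ and $n$, together with $1/\tau\le B$, proves (12). ∎

*Proof of (16).* For the noise-free student $\mathcal E_\infty\ge0$. Also $\delta\le1$, because $\|Xw\|\le1$. To bound $\mathcal E(1)$, use the separating vector $w$, and in (A.4) take $Q$ uniform on $[(Xw)_i-\delta,(Xw)_i+\delta]$. This gives

$$
\mathcal E(1)\le\frac12+\log\frac{\sqrt{2\pi}}{2\delta}+\frac{\delta^2}6\le\log\frac e\delta.
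$$

Now apply (A.8). ∎

*Proof of Corollary 1.* The unnormalized Gaussian matrix has operator norm $(1+\alpha^{-1/2}+o(1))\sqrt N$, so $q\to(1+\sqrt\alpha)^{-2}$.

If $\alpha<\alpha_c$, the cited result of [20] gives a constant margin $\delta>0$ with probability tending to one. By (16), there are then constants $L$ and $B$ with $L\ge\lambda^\star$ and $B\ge(1+L)/q$. The matrix $K$ is rotation invariant, so (12) applies conditionally on its spectrum. Theorem 1(a) gives the first assertion.

If $\alpha>\alpha_c$, the model is infeasible with probability tending to one, and Proposition 1 gives the second assertion. ∎
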